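\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\hg}{\widehat g}
\let\Re\relax\DeclareMathOperator{\Re}{Re}
\let\Im\relax\DeclareMathOperator{\Im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[Which multistep methods accelerate?]{Which variable step-size linear multistep methods accelerate?\\ Exact thresholds, exponents, and constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nesterov's accelerated gradient method for smooth convex functions (NAG-c) is a variable step-size linear multistep method (VLM) for the gradient flow, with linearly growing step sizes. Nozawa, Sato, and Matsuo showed that it has the best bound among the two-step VLMs covered by one particular Lyapunov function. We remove both restrictions and determine the true worst-case behavior of a natural class of VLMs with any number of steps. It is governed by a step-size threshold $\mu_*$ and a damping index $\kappa$, which depend only on the limiting characteristic polynomials. Below the threshold, the worst-case error is $n^{-p+o(1)}$ with $p=\min\{2,2(\kappa-1)/3\}$. For $\kappa\ge4$ it is $O(1/n^2)$, and the method inherits the sharp constant of the gradient flow, up to a start-up term and boundedly many exceptional iterates. Above the threshold, the method diverges exponentially on one fixed function. Two boundary cases remain undecided. It follows that the best constant is half that of NAG-c for any number of steps, and that the method proposed by those authors to outperform NAG-c diverges, for every step size, on some smooth convex function.
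\end{abstract}

\maketitle

\section{Introduction}

Let $f\colon\R^d\to\R$ be a convex function with an $L$-Lipschitz gradient and a minimizer $x^*$. We study minimization methods that discretize the gradient flow
\begin{equation}\label{eq:gf}
\dot x(t)=-\nabla f(x(t)),\qquad x(0)=x_0 .
\end{equation}
The flow obeys the sharp estimate
\begin{equation}\label{eq:flow}
f(x(t))-f(x^*)\le\frac{\|x_0-x^*\|^2}{4t},
\end{equation}
which is the small-step limit of the bound of Drori and Teboulle~\cite{DT} for gradient descent. Nesterov's method for convex functions (NAG-c)~\cite{N83} has the rate $O(1/n^2)$. Su et al.~\cite{SBC} explained this by a second-order equation, whereas Scieur et al.~\cite{SRBA} viewed accelerated methods as multistep schemes for \eqref{eq:gf} itself.

Nozawa, Sato, and Matsuo~\cite{NSM} identified NAG-c as a two-step variable step-size linear multistep method (VLM) for \eqref{eq:gf}. Its step sizes grow linearly, so the $n$th iterate corresponds to a time $t_n$ of order $n^2$. Their main result \cite[Theorem~4.1]{NSM} says that NAG-c minimizes the bound supplied by a certain Lyapunov function, among the two-step VLMs to which that function applies. This is a comparison of upper bounds. It does not tell which VLMs converge, or how fast. They name methods with more steps, and the rate of a new method of their own, as open directions.

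Several answers are known for particular two-step families. The optimized gradient method (OGM) of Kim and Fessler~\cite{KF} halves the bound of NAG-c and matches Drori's lower bound~\cite{D}. Taylor et al.~\cite{THG} conjectured from numerical evidence that Huber functions are the worst case for both methods. Shi et al.~\cite{SDJS} obtained the rate $O(1/n^2)$ when the gradient correction exceeds one half of Nesterov's and the step is small enough. With momentum $1-\alpha/n$ and $\alpha<3$, Nesterov's scheme has the rate $O(n^{-2\alpha/3})$ \cite{AAD,ACR}.

For longer memory, the standard tool is the O'Shea--Zames--Falb multiplier~\cite{ZF,LRP}. Related techniques give sufficient conditions for sublinear rates \cite{HL,FRMP}. The exact results known to us concern constant coefficients. Kharitenko and Scherer~\cite{KS} proved that the multiplier test for a stable time-invariant system is exact when the dimension is unrestricted. Following the heavy-ball cycles of Goujaud et al.~\cite{GTD}, exact linear rates on strongly convex functions were found by Pokutta and Stellato~\cite{PS} for Nesterov's method, and by Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{PT} for all stationary linear methods. These results do not cover the VLMs of~\cite{NSM}. Here the coefficients vary with $n$, the limiting recurrence has a double root at $1$, and the polynomial rate is decided by terms of size $1/n$.

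We consider explicit $k$-step VLMs with $h_n\sim an$, for arbitrary $k\ge2$, and their worst-case error
\[
W_n=\sup\{f(x_n)-f(x^*) : d\ge1,\ f\text{ convex and $L$-smooth on }\R^d,\ \|x_0-x^*\|\le1\}.
\]
Section~\ref{sec:vlm} defines the class and three numbers $\mu_*,\kappa,\eta$ attached to each method. Put $p=\min\{2,2(\kappa-1)/3\}$. We prove the following.
(i) If $aL<\mu_*$, then $W_n=O(n^{-p})$. If also $\kappa\ge4$, then \eqref{eq:flow} holds at $t=t_n$ up to a factor $1+\varepsilon$, a start-up term, and boundedly many exceptional indices (Section~\ref{sec:upper}).
(ii) The constant, the exponent, and the threshold are all exact. In particular, if $aL>\mu_*$ and $\eta\ne1/2$, the method diverges exponentially on a single function (Section~\ref{sec:lower}).
(iii) These results combine into our main theorem, a necessary and sufficient condition for acceleration away from the boundary cases $aL=\mu_*$ and $\eta=1/2$. It gives the optimal constant for every $k$, and it settles the behavior of the new method of~\cite{NSM} (Section~\ref{sec:opt}).

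\section{VLMs with linearly growing step sizes}\label{sec:vlm}

Let $t_0=0$, $h_n=t_{n+1}-t_n>0$, and $g_n=\nabla f(x_n)$. An explicit $k$-step VLM for \eqref{eq:gf}, started by Euler steps, is
\begin{equation}\label{eq:vlm}
\begin{aligned}
x_{n+k}+\sum_{j=0}^{k-1}\alpha_{j,n}x_{n+j}&=-h_{n+k-1}\sum_{j=0}^{k-1}\beta_{j,n}g_{n+j}&&(n\ge0),\\
x_{j+1}&=x_j-h_jg_j&&(0\le j\le k-2).
\end{aligned}
\end{equation}

\subsection{Consistency and regularity}

\begin{definition}\label{def:reg}
The VLM \eqref{eq:vlm} is \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] $h_n=an+a'+O(1/n)$ for some $a>0$ and $a'\in\R$.
\item[(R2)] The method is consistent of order $1$ on its grid. That is, the polynomials
\[
\rho_n(z)=z^k+\sum_{j<k}\alpha_{j,n}z^j,\qquad \sigma_n(z)=\frac{h_{n+k-1}}a\sum_{j<k}\beta_{j,n}z^j
\]
satisfy $\rho_n(1)=0$ and $t_{n+k}+\sum_{j<k}\alpha_{j,n}t_{n+j}=a\sigma_n(1)$.
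\item[(R3)] $\rho_n=\rho+O(1/n)$ and $\sigma_n=\sigma+O(1/n)$ coefficientwise.
\item[(R4)] $\rho(z)=(z-1)^2q(z)$, all roots of $q$ have modulus less than $1$, and $\kappa:=\sigma(1)/q(1)>1$.
\end{itemize}
\end{definition}

The double root in (R4) is forced by (R1)--(R3). Indeed, write
\begin{equation}\label{eq:split}
\rho_n(z)=(z-1)^2q_n(z)+\rho_n'(1)(z-1).
\end{equation}
Then (R1) and (R2) give $aq_n(1)+O(1/n)+\rho_n'(1)h_n=a\sigma_n(1)$. Hence $\rho_n'(1)\to0$, and more precisely
\begin{equation}\label{eq:damp}
\rho_n'(1)=\frac{\alpha q(1)}n+O(n^{-2}),\qquad \alpha:=\kappa-1 .
\end{equation}
By (R2), a constant gradient $g$ produces exactly $x_n=x_0-t_ng$.

The three-parameter family over which the proof of \cite[Theorem~4.1]{NSM} minimizes has $h_n=a(n+1+r)$ and momentum $n/(n+1+r)$. Its members are regular with $\kappa=r+2$, once their starting point $x_1$ is relabeled $x_0$. NAG-c with gradient step $s$ has $a=s/4$, $\rho=(z-1)^2$, $\sigma=8z-4$, and $\kappa=4$.

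\subsection{Stability}

Let $\T$ be the unit circle. For $\mu>0$ and $j\in\Z\setminus\{0\}$, put
\[
H_\mu(z)=\frac1\mu+\frac{\sigma(z)}{\rho(z)},\qquad K_j^\mu(z)=\Re\bigl[(1-z^{-j})H_\mu(z)\bigr]\quad(z\in\T\setminus\{1\}).
\]
As $u\to0$,
\begin{equation}\label{eq:eta}
\frac{\sigma(e^u)}{\rho(e^u)}=\kappa\Bigl(\frac1{u^2}+\frac\eta u+O(1)\Bigr),\qquad \eta:=\frac{\sigma'(1)}{\sigma(1)}-\frac{q'(1)}{q(1)}-1 .
\end{equation}
Thus $K_j^\mu$ extends continuously to $\T$, with
\begin{equation}\label{eq:K1}
K_j^\mu(1)=\kappa j(\eta-j/2).
\end{equation}
The next definition is the O'Shea--Zames--Falb test, imposed also at the double pole.

\begin{definition}\label{def:mu}
A number $\mu>0$ is \emph{admissible} if there are numbers $m_j\ge0$, finitely many of them nonzero, such that $\sum_jjm_j>0$ and $\sum_jm_jK_j^\mu>0$ on $\T$. The \emph{threshold} $\mu_*$ is the supremum of the admissible numbers, or $0$ if there are none.
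\end{definition}

Every $\mu\in(0,\mu_*)$ is admissible, because $\Re(1-z^{-j})\ge0$ on $\T$.

\begin{proposition}\label{prop:two}
If $\eta\le1/2$, then $\mu_*=0$. If $k=2$ and $\sigma(z)=\widehat cz-\widehat d$, then $\kappa=\widehat c-\widehat d$ and $\eta=\widehat d/\kappa$, and $\mu_*=4/(\widehat c+\widehat d)$ whenever $\eta>1/2$.
\end{proposition}

\begin{proof}
By \eqref{eq:K1}, admissibility implies $\eta\sum jm_j>\frac12\sum j^2m_j\ge\frac12\sum jm_j$, so $\eta>1/2$. For $k=2$,
\[
K_1^\mu(e^{i\omega})=\frac{1-\cos\omega}\mu-\frac\kappa2+\widehat d\cos\omega .
\]
This is positive for all $\omega$ if $\eta>1/2$ and $\mu<4/(\widehat c+\widehat d)$. For $\mu\ge4/(\widehat c+\widehat d)$, we have $H_\mu(-1)\le0$, so $K_j^\mu(-1)\le0$ for every $j$.
\end{proof}

The same two inequalities occur for strongly convex two-step methods in~\cite{PT}. For $k\ge3$, the single lag $j=1$, which underlies the Lyapunov function of~\cite{NSM}, is not sufficient. For example, take $\rho=z(z-1)^2$, $\sigma=16z-12$, and $\mu=1/20$. Then $K_1^\mu(e^{i\omega})=6(2\cos\omega-1)^2$, so this lag certifies no larger $\mu$. However, $K_{-1}^\mu(e^{\pm i\pi/3})=6$. Hence $K_1^\mu+\varepsilon K_{-1}^\mu>0$ for small $\varepsilon>0$, and $\mu_*>1/20$.

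\begin{remark}
We do not assume zero-stability in the sense of \cite[Definition~2.2]{NSM}, because no regular VLM has it. A product of $l$ consecutive companion matrices starting at index $n$ tends, as $n\to\infty$, to the $l$th power of the companion matrix of $\rho$. These powers are unbounded because of the double root. The opposite conclusion for linear step sizes in \cite[Theorem~3.2]{NSM} comes from a sign: in the notation used there, the reduced companion matrix is $4-3w_{n+1}$ rather than $3w_{n+1}-4$.
\end{remark}

\subsection{Reduction to a second-order recurrence}

In the lemmas and in the proofs of Sections~\ref{sec:upper} and~\ref{sec:lower}, we normalize $a=1$ by replacing $(f,L,h_n)$ with $(af,aL,h_n/a)$. We also take $x^*=0$ and $f(x^*)=0$, and write $R=\|x_0\|$. Constants may depend on the method and on $L$, but not on $f$, $x_0$, or $d$.

Set $x_n=x_0$ and $g_n=0$ for $n<0$. Let $S$ be the backward shift, $\Delta=1-S$, and $v_n=\Delta x_n$. A \emph{filter} is a real rational function of $S$ with no pole in the closed unit disc. It acts on sequences through its power series. An example is
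\[
T(S)=(1-S)^2\frac{\sigma(1/S)}{\rho(1/S)},\qquad T(0)=0,\quad T(1)=\kappa .
\]
Only finitely many filters occur below. Fix $\theta_0<\theta<1$ such that their coefficients are $O(\theta_0^j)$ and the roots of $q$ have modulus less than $\theta_0$. Define
\[
\Gamma_n=\sum_{j\le n}\theta^{n-j}\|g_j\|,\qquad V_n=\sum_{j\le n}\theta^{n-j}\|v_j\| .
\]
We have $\Gamma_{n-j}\le\theta^{-j}\Gamma_n$ and $V_{n-j}\le\theta^{-j}V_n$. Therefore convolution with coefficients $O(\theta_0^j)$ preserves bounds of the form $O(n^{-s}\Gamma_n+n^{-s'}V_n)$, where $s,s'\ge0$.

\begin{lemma}\label{lem:normal}
Let $(g_n)$ be any sequence in a real Hilbert space, and let $(x_n)$ be generated from it by a regular VLM. Then, for $n\ge1$,
\[
\Delta v_n=-Tg_n-\frac\alpha nv_n+O\Bigl(\frac{\Gamma_n}n+\frac{V_n}{n^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $Q_n(S)=S^{k-2}q_n(1/S)$ and $Q(S)=S^{k-2}q(1/S)$. By \eqref{eq:split}, for $n\ge k$ the method reads
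\[
Q_{n-k}(S)\Delta v_n+\rho_{n-k}'(1)v_{n-k+1}=-S^k\sigma_{n-k}(1/S)g_n .
\]
For $n<k$, both $v_n$ and $\Delta v_n$ are $O(\Gamma_n)$. Regard the display as a recurrence for $\Delta v_n$. Its companion matrices converge to one of spectral radius less than $\theta_0$, so products of $j$ consecutive ones are $O(\theta_0^j)$. Hence $\Delta v_n=O(\Gamma_n+V_n/n)$. The same bound follows for $v_n-v_{n-j}$ with $j\le k$. By (R3) and \eqref{eq:damp},
\[
Q(S)\Bigl[\Delta v_n+\frac\alpha nv_n\Bigr]=-S^k\sigma(1/S)g_n+O\Bigl(\frac{\Gamma_n}n+\frac{V_n}{n^2}\Bigr),
\]
where the bracket is $0$ for $n\le0$. Now apply the filter $1/Q$.
\end{proof}

\section{Convergence below the threshold}\label{sec:upper}

In this section the VLM is regular and $aL<\mu_*$. Put $y_n=x_n-g_n/L$ and $\varphi_n=f(x_n)-\|g_n\|^2/(2L)$, and define
\begin{equation}\label{eq:D}
D_{ij}=\varphi_j-\varphi_i-\ip{g_i}{y_j-y_i},\qquad \psi_i=\ip{g_i}{y_i}-\varphi_i .
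\end{equation}
Every convex $L$-smooth function satisfies \cite[Theorem~2.1.5]{N04}
\[
f(x')\ge f(x)+\ip{\nabla f(x)}{x'-x}+\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2 .
\]
Applied to the iterates and the minimizer, this says that $D_{ij},\psi_i,\varphi_i\ge0$.

\subsection{Factorization of the multiplier}

Take $(m_j)$ as in Definition~\ref{def:mu} for $\mu=L$. After a small perturbation, we may assume that $m_j>0$ exactly when $0<|j|\le J$. Negative lags refer to future iterates. As in~\cite{ZF}, we handle them by factorization.

\begin{lemma}\label{lem:WH}
After multiplying $(m_j)$ by a positive constant, we have
\[
\sum_jm_j(1-z^{-j})=A(z)B(1/z)
\]
for real polynomials $A,B$ of degree at most $J$ with the following properties. Their coefficients satisfy $A_0,B_0>0$ and $A_i,B_i\le0$ for $i\ge1$. Moreover, $A(1)=1$ and $B(S)=(1-S)\widetilde B(S)$, where $\widetilde B$ has nonnegative coefficients with sum $1$.
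\end{lemma}

\begin{proof}
Consider a random walk whose step $\xi$ has law proportional to $(m_j)$. Its drift is positive. Its first positive value $\xi_+\in\{1,\dots,J\}$ therefore exists almost surely, while its first nonpositive value after time $0$, $\xi_-\in\{-J,\dots,0\}$, exists with probability less than $1$. The Wiener--Hopf identity \cite[Sections~XII.2 and XII.3]{F} states that
\[
1-\mathbb E z^{-\xi}=\bigl(1-\mathbb E[z^{-\xi_-};\ \xi_-\text{ exists}]\bigr)\bigl(1-\mathbb Ez^{-\xi_+}\bigr).
\]
Normalize the two factors.
\end{proof}

Since $A_0>\sum_{i\ge1}|A_i|$, the function $1/A$ is a filter. So is $P=(T-\kappa A)/(1-S)$, because $T(1)=\kappa$. Define
\[
\hg_n=Ag_n,\qquad X_n=\widetilde By_n,\qquad \Phi_n=\widetilde B\varphi_n,\qquad U_n=v_n+Pg_n ,
\]
and put $\overline U_n=(U_n+U_{n-1})/2$ and $Y_n=\Gamma_n+V_n+\|x_n\|/n$. Write $\widetilde B=(1+S)/2+(1-S)B^\flat$, where $B^\flat$ is a polynomial. Lemma~\ref{lem:normal} gives
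\begin{align}
\Delta U_n&=-\kappa\hg_n-\frac\alpha nU_n+O\Bigl(\frac{\Gamma_n}n+\frac{Y_n}{n^2}\Bigr),\label{eq:U}\\
\Delta X_n&=\widetilde Bv_n-\frac1LBg_n=\overline U_n-\Pi\hg_n+O(Y_n/n),\label{eq:X}
\end{align}
where $\Pi$ is the filter
\begin{equation}\label{eq:Pi}
\Pi=\frac1A\Bigl(\frac{1+S}2P+B^\flat T+\frac BL\Bigr)=\frac{B(S)}{A(S)}H_L(1/S)-\frac\kappa2\,\frac{1+S}{1-S}.
\end{equation}
The last term is purely imaginary on $\T\setminus\{1\}$. Using continuity at $z=1$, we obtain
\begin{equation}\label{eq:pos}
\Re\Pi(1/z)=|A(z)|^{-2}\sum_jm_jK_j^L(z)\ge\delta_0>0\qquad(z\in\T).
\end{equation}

\subsection{Convergence rate by Lyapunov functions}

Let $0<p\le2$ and $\Lambda\ge1$. We consider weights $w\in C^3[1,N]$ and $c\in C^2[1,N]$ satisfying
\begin{equation}\label{eq:wc}
\begin{gathered}
\min\{w(t),tw'(t)\}\ge t^p/\Lambda,\\
|w^{(i)}(t)|\le\Lambda t^{p-i}\quad(0\le i\le3),\qquad |c^{(i)}(t)|\le\Lambda t^{p-2-i}\quad(0\le i\le2).
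\end{gathered}
\end{equation}
They define the quadratic forms
\begin{align*}
\mathcal Q_t(X,U)&=\tfrac12w\|U\|^2+w'\ip XU+\tfrac12c\|X\|^2,\\
\mathcal R_t(X,U)&=\bigl(\tfrac32w'-\tfrac\alpha tw\bigr)\|U\|^2+\bigl(w''-\tfrac\alpha tw'+c\bigr)\ip XU+\tfrac12c'\|X\|^2,
\end{align*}
and the Lyapunov function $\E_n=\kappa w(n)\Phi_n+\mathcal Q_n(X_n,U_n)$.

\begin{lemma}\label{lem:lyap}
There are $C,\delta,n_*>0$, depending only on the method, $L$, $p$, and $\Lambda$, with the following property. If \eqref{eq:wc} holds and $\mathcal R_t\le0$ on $[1,N]$, then for $n_*\le n_0\le N$,
\[
\E_N+\delta\sum_{n=n_0+1}^Nn^p\Gamma_n^2\le\E_{n_0}+Cn_0^p\Gamma_{n_0}Y_{n_0}+C\sum_{n=n_0+1}^Nn^{p-2}Y_n^2 .
\]
\end{lemma}

\begin{proof}
Let $e_n$ stand for any quantity that is $O(n^{p-1}\Gamma_nY_n+n^{p-2}Y_n^2)$. For $i,j\in[n-J-1,n]$, we have $g_i=O(\Gamma_n)$, $y_i-y_j=O(Y_n)$, and $y_i=O(nY_n)$. Since $D_{ij},D_{ji},\psi_i,\varphi_i\ge0$, it follows that
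\begin{equation}\label{eq:local}
\varphi_i-\varphi_j,\ D_{ij}=O(\Gamma_nY_n),\qquad \varphi_i,\ \psi_i=O(n\Gamma_nY_n).
\end{equation}
Also $U_n=O(Y_n)$ and $X_n=O(nY_n)$. By \eqref{eq:U} and \eqref{eq:X}, both $\Delta U_n$ and $\Delta X_n-U_n$ are $O(\Gamma_n+Y_n/n)$. Taylor's formula and \eqref{eq:U} now give, with the weights on the right evaluated at $n$,
\begin{align*}
\Delta(w\Phi)_n&=w\Delta\Phi_n+w'A\varphi_n+e_n,\\
\Delta(\tfrac12w\|U\|^2)_n&=-\kappa w\ip{\hg_n}{\overline U_n}+(\tfrac12w'-\tfrac\alpha nw)\|U_n\|^2+e_n,\\
\Delta(w'\ip XU)_n&=-\kappa w'\ip{\hg_n}{X_n}+w'\|U_n\|^2+(w''-\tfrac\alpha nw')\ip{X_n}{U_n}+e_n,\\
\Delta(\tfrac12c\|X\|^2)_n&=c\ip{X_n}{U_n}+\tfrac12c'\|X_n\|^2+e_n .
\end{align*}
Substitute for $\overline U_n$ from \eqref{eq:X}, and use $\ip{\hg_n}{X_n}-A\varphi_n=A\psi_n+O(\Gamma_nY_n)$. This yields
\begin{equation}\label{eq:dE}
\Delta\E_n=\mathcal R_n(X_n,U_n)-\kappa\bigl[wI_n+w'A\psi_n+w\ip{\hg_n}{\Pi\hg_n}\bigr]+e_n ,
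\end{equation}
where, because $A(1)=1$ and $B(1)=0$,
\[
I_n:=\ip{Ag_n}{By_n}-B\varphi_n=-\sum_{i,j}A_{n-i}B_{n-j}D_{ij}.
\]
We bound from below the sums over $n_0<n\le N$ of the three terms in the bracket.

\emph{First term.} Note that $D_{ii}=0$, and that $D_{ij}$ does not occur if $|i-j|>J$. Let $0<|i-j|\le J$ and $l=\max\{i,j\}\in(n_0,N]$. The total coefficient of $D_{ij}$ is $-\sum_{n=l}^Nw(n)A_{n-i}B_{n-j}$. For $n>l$, the product $A_{n-i}B_{n-j}$ is nonnegative, so the truncation at $N$ can only help. The product vanishes for $n>l+J$, and $w(n)\le(1+C/l)w(l)$ for the remaining $n$. Hence the coefficient is at least
\[
w(l)\Bigl(-\sum_{n\ge l}A_{n-i}B_{n-j}-\frac Cl\Bigr)=w(l)\Bigl(m_{i-j}-\frac Cl\Bigr),
\]
which is nonnegative if $n_*$ is large. By \eqref{eq:local}, the pairs with $l\le n_0$ contribute $O(n_0^p\Gamma_{n_0}Y_{n_0})$.

\emph{Second term.} For $l\in(n_0,N]$, the coefficient of $\psi_l$ is
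\[
\sum_{n=l}^Nw'(n)A_{n-l}\ge w'(l)\bigl(A(1)-C/l\bigr)\ge0 .
\]
The indices $l\le n_0$ again contribute $O(n_0^p\Gamma_{n_0}Y_{n_0})$.

\emph{Third term.} Let $u_n=\sqrt{w(n)}\,\hg_n$ for $n_0<n\le N$, and $u_n=0$ otherwise. For $1\le l\le n$, we have $|\sqrt{w(n)}-\sqrt{w(l)}|\le C(n-l+1)^2n^{p/2-1}$. Therefore
\[
\sqrt{w(n)}\,\Pi\hg_n=\Pi u_n+O(n^{p/2-1}\Gamma_n)+O(n^{p/2}\theta^{n-n_0}\Gamma_{n_0}).
\]
Parseval's identity and \eqref{eq:pos} give $\sum\ip{u_n}{\Pi u_n}\ge\delta_0\sum\|u_n\|^2$. Consequently,
\[
\sum w(n)\ip{\hg_n}{\Pi\hg_n}\ge\frac{\delta_0}2\sum\|u_n\|^2-Cn_0^p\Gamma_{n_0}^2-C\sum n^{p-2}\Gamma_n^2 .
\]
Since $1/A$ is a filter, $\Gamma_n\le C\sum_{n_0<l\le n}\theta^{n-l}\|\hg_l\|+C\theta^{n-n_0}\Gamma_{n_0}$. Young's convolution inequality and $n/l\le n-l+1$ then give
\[
\sum n^p\Gamma_n^2\le C\sum\|u_n\|^2+Cn_0^p\Gamma_{n_0}^2 .
\]

Finally, sum \eqref{eq:dE}. Use $\mathcal R_n\le0$, $\Gamma_n\le Y_n$, and $|e_n|\le\varepsilon n^p\Gamma_n^2+C_\varepsilon n^{p-2}Y_n^2$ with a small $\varepsilon$.
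\end{proof}

We first insert the power weights used for the second-order equation in \cite{SBC,ACR}.

\begin{theorem}\label{thm:rate}
Let the VLM be regular with $aL<\mu_*$, and let $p=\min\{2,2(\kappa-1)/3\}$. There is a constant $C$ such that, for every convex $L$-smooth $f$ with a minimizer $x^*$ and every $x_0$,
\[
\sup_nn^p\bigl(f(x_n)-f(x^*)\bigr)+\sum_nn^p\|\nabla f(x_n)\|^2\le C\|x_0-x^*\|^2 .
\]
\end{theorem}

\begin{proof}
Take $w=t^p$ and $c=p(\kappa-p)t^{p-2}$. The mixed coefficient of $\mathcal R_t$ vanishes and the other two are nonpositive. Moreover,
\[
\mathcal Q_t=\tfrac12t^{p-2}\bigl(\|tU+pX\|^2+p(\kappa-2p)\|X\|^2\bigr),\qquad\kappa\ge2p .
\]
Let $M_N=\max_{1\le n\le N}n^pY_n^2$. Since $\|g_n\|\le L\|x_n\|$, we have $\E_{n_0}+M_{n_0}\le C(n_0)R^2$. Put $\mathcal B=C(n_0)R^2+M_N/n_0$. For $n_0<n\le N$, Lemma~\ref{lem:lyap} gives
\begin{equation}\label{eq:boot}
n^p\Phi_n+n^{p-2}\|nU_n+pX_n\|^2+\sum_{l=n_0+1}^nl^p\Gamma_l^2\le C\mathcal B .
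\end{equation}
Here and below, $C$ is independent of $n_0$ and $N$.

The vector $Z_n=nv_n+px_n$ equals $nU_n+pX_n+O(n\Gamma_n+Y_n)$, so $\|Z_n\|^2\le C\mathcal Bn^{2-p}$ for these $n$. The point $x_n=(nx_{n-1}+Z_n)/(n+p)$ is a convex combination of $x_{n-1}$ and $Z_n/p$. As $n^{2-p}$ is nondecreasing, induction gives $\|x_n\|^2\le C\mathcal Bn^{2-p}$, and then $\|v_n\|^2\le C\mathcal Bn^{-p}$. These bounds also hold for $1\le n\le n_0$, because $M_{n_0}\le\mathcal B$. Together with \eqref{eq:boot}, they imply $M_N\le C\mathcal B$.

Fix $n_0\ge\max\{n_*,2C\}$ and absorb the term $M_N/n_0$. We obtain
\begin{equation}\label{eq:apriori}
\sup_nn^pY_n^2+\sum_nn^p\Gamma_n^2=O(R^2),
\end{equation}
and $n^p\Phi_n=O(R^2)$. The theorem follows, since $f(x_n)\le\Phi_n/B_0+\|g_n\|^2/(2L)$ for $n>n_0$, and $f(x_n)\le L\|x_n\|^2/2$ for the remaining $n$.
\end{proof}

\subsection{The constant of the gradient flow}

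For $\kappa>4$, the weight $t^2$ does not give the best constant. We use instead the horizon-dependent weights of Lemma~\ref{lem:weights}. The matching example is the Huber function, as in \cite{DT,THG}.

\begin{theorem}\label{thm:const}
Let the VLM be regular with $aL<\mu_*$ and $\kappa\ge4$. For each $\varepsilon>0$ there is $K$ such that, for every convex $L$-smooth $f$ with a minimizer $x^*$ and every $x_0$,
\begin{equation}\label{eq:sharp}
f(x_n)-f(x^*)\le\frac{(1+\varepsilon)\|x_0-x^*\|^2+K\|\nabla f(x_0)\|^2}{4t_n}
\end{equation}
for all but at most $K$ indices $n\ge1$. The statement is false if $1+\varepsilon$ is replaced by a number less than $1$. Moreover, $\liminf_n4t_nW_n\ge1$.
\end{theorem}

\begin{proof}
Take $w,c$ from Lemma~\ref{lem:weights}. On $[1,N]$, the weights $N^2w(t/N)$ and $c(t/N)$ satisfy \eqref{eq:wc} with $p=2$ and $\Lambda$ independent of $N$. Their two forms are $\mathcal Q_{t/N}(X,NU)$ and $N^{-1}\mathcal R_{t/N}(X,NU)$, where $\mathcal Q,\mathcal R$ are the forms of $w,c$. Lemma~\ref{lem:lyap} and \eqref{eq:apriori} thus give
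\[
\kappa N^2\Phi_N\le\E_N\le\E_{n_0}+Cn_0^2\Gamma_{n_0}Y_{n_0}+CR^2/n_0 .
\]
Because $\|g_n\|\le\|g_0\|+L\|x_n-x_0\|$, induction shows that $\|x_n-x_0\|+\|g_n\|\le C(n_0)\|g_0\|$ for $n\le n_0$. With $\varphi_n\le\ip{g_n}{y_n}$, this implies
\[
\kappa N^2\Phi_N\le\Bigl(\frac{c(n_0/N)}2+\frac C{n_0}\Bigr)R^2+C(n_0)\|g_0\|(R+\|g_0\|).
\]
Recall that $c(0)=\kappa$. Choose first $n_0$ and then $N_0$ large. For $N\ge N_0$, we get $N^2\Phi_N\le(\frac12+\varepsilon)R^2+C_\varepsilon\|g_0\|^2$.

By \eqref{eq:local} and \eqref{eq:apriori}, $N^2f(x_N)=N^2\Phi_N+O(RN\Gamma_N)$. By \eqref{eq:apriori} again, $N\Gamma_N>\varepsilon R$ for only $O(\varepsilon^{-2})$ indices. Since $t_N\sim N^2/2$, this proves \eqref{eq:sharp} after rescaling $\varepsilon$.

For the lower bounds, let $s=1/(2t_N)$ and $x_0=1\in\R$. Let $f(x)=s|x|-s^2/(2L)$ for $|x|\ge s/L$, and $f(x)=Lx^2/2$ otherwise. For large $N$, consistency gives $x_n=1-st_n\ge1/2$ for $n\le N$. Hence $4t_nf(x_n)\ge1-o(1)$ for $N-K\le n\le N$ and any fixed $K$, while $f'(x_0)=s\to0$.
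\end{proof}

\begin{remark}
The term $K\|\nabla f(x_0)\|^2$ accounts for the first steps, on which Definition~\ref{def:reg} imposes no stability condition. Preliminary gradient steps of length $1/L$ do not increase the distance to $x^*$, and they make the gradient uniformly small. After a number of such steps that tends to infinity with $n$, however slowly, the best of $x_1,\dots,x_n$ has error at most $(1+o(1))/(4t_n)$ times the squared initial distance, uniformly in $f$.
\end{remark}

\section{Exactness of the threshold and the exponent}\label{sec:lower}

\subsection{Construction of objective functions}

We prescribe the gradients first and then construct the function by convex interpolation (cf.~\cite{THG}). One extra coordinate repairs the start of the trajectory. The examples started from rest in~\cite{PT} also use an extra coordinate.

\begin{lemma}\label{lem:real}
Let $(g_n)$ be a sequence in a real Hilbert space $\mathcal H$, and let $(x_n)$ be generated from it by a regular VLM. Put $y_n=x_n-g_n/L$. Given numbers $\varphi_n\ge0$, define $D_{ij}$ and $\psi_i$ by \eqref{eq:D}. Suppose that one of the following holds.
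\begin{itemize}
\item[(a)] Only finitely many of the numbers $D_{ij},\psi_i$ are negative.
\item[(b)] $L<\mu_*$, and there is $i_0$ such that $D_{ij},\psi_i\ge0$ for $i>i_0$ and all $j$, while $\inf_jD_{ij}>-\infty$ for $i\le i_0$.
\end{itemize}
Then there are a convex $L$-smooth function on $\mathcal H\times\R$, minimized at $0$, and an initial point for which the $n$th iterate has error at least $\varphi_n$ for every $n$.
\end{lemma}

\begin{proof}
Run the method on $sx^2/2$ from the point $1$. The iterates $\xi_n$ are polynomials in $s$, and consistency gives $\xi_n=1-t_ns+O(s^2)$. Choose $s\in(0,L)$ outside a countable set, so that the $\xi_n$ are distinct and nonzero. With $s'=s(1-s/L)/2>0$, this run has $D_{ij}=s'(\xi_i-\xi_j)^2$ and $\psi_i=\varphi_i=s'\xi_i^2$. In case (b), Theorem~\ref{thm:rate} gives $\xi_n\to0$, so $\inf_{j\ne i}|\xi_i-\xi_j|>0$ for each $i$.

Append a large multiple of this run as a new coordinate. The numbers $\varphi_i,\psi_i,D_{ij}$ add, so in either case all of them become nonnegative. For the enlarged data, define
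\begin{gather*}
\varphi(y)=\max\Bigl\{0,\ \sup_i\bigl(\varphi_i+\ip{g_i}{y-y_i}\bigr)\Bigr\},\\
f(x)=\min_y\Bigl\{\varphi(y)+\frac L2\|x-y\|^2\Bigr\}.
\end{gather*}
The function $\varphi$ is closed and convex, with $\varphi(0)=0$, $\varphi(y_i)=\varphi_i$, and $g_i\in\partial\varphi(y_i)$. Its Moreau envelope $f$ is convex and $L$-smooth, with $\min f=f(0)=0$. Since $x_i=y_i+g_i/L$, we have $\nabla f(x_i)=g_i$ and $f(x_i)\ge\varphi_i$.
\end{proof}

\subsection{Divergence above the threshold}

Passing from the absence of a multiplier to a mixture of rotations is the idea behind \cite{KS,PT}; see also \cite{GTD,PS}. The additional difficulty here is that the separating measure may charge the double pole $z=1$.

\begin{lemma}\label{lem:spiral}
Let $L>\mu_*$ and $\eta\ne1/2$. There are $\lambda>1$ and a finitely supported positive measure $\nu$ on $\T$ such that the numbers
\[
C_j(\lambda)=-\int\Re\bigl[z^jH_L(\lambda z)\bigr]\rd\nu(z)
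\]
satisfy $C_0(\lambda)>0$ and $C_j(\lambda)\le C_0(\lambda)$ for all $j\in\Z$.
\end{lemma}

\begin{proof}
First let $\eta<0$. By \eqref{eq:eta}, $\kappa\rho(e^u)/\sigma(e^u)$ is the square of an analytic function $u-\eta u^2/2+O(u^3)$. For small $\omega>0$, this function equals $i\omega$ at a point $u=i\omega-\eta\omega^2/2+O(\omega^3)$. There $\Re u>0$ and $H_L(e^u)=1/L-\kappa/\omega^2<0$. Take $\lambda=e^{\Re u}$ and the unit mass at $e^{i\Im u}$.

Now let $\eta\ge0$, and write $K_j=K_j^L$. Call $\nu$ a \emph{cycle} if, for some $N\ge2$, it is carried by the $N$th roots of unity other than $1$, and $\int K_j\rd\nu<0$ whenever $N\nmid j$. For a cycle, $C_j(\lambda)$ is $N$-periodic in $j$, has sum zero over a period, and is continuous at $\lambda=1$. Also $C_{-j}(1)-C_0(1)=\int K_j\rd\nu$. A cycle therefore proves the lemma, with $\lambda$ close to $1$. We find one in two steps.

On $\T$ we have $H_L(z)=-\kappa|1-z|^{-2}+O(|1-z|^{-1})$. Hence, with $C$ independent of $j$ and $z$,
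\begin{equation}\label{eq:Kbound}
K_j(z)\le-\frac\kappa2s^2+Cs,\qquad s=\frac{|1-z^j|}{|1-z|}.
\end{equation}
In particular, the $K_j$ have a common upper bound.

\emph{Step 1. A cycle exists if some probability measure $\nu$ has $\int K_j\rd\nu<0$ for all $j\ne0$.}
Only finitely many $K_j(1)$ are positive, so there is $\tau>0$ with $\int K_j\rd\nu+\tau K_j(1)<0$ for all $j\ne0$. Form $\nu_N$ by moving the mass of $\nu$ to nearest $N$th roots of unity other than $1$, and adding the mass $\tau$ at $e^{2\pi i/N}$. At that point, $s\ge2|j|/\pi$ for $|j|\le N/2$. By \eqref{eq:Kbound}, there is $J_0$, independent of $N$, such that $\int K_j\rd\nu_N<0$ for $J_0\le|j|\le N/2$. For $0<|j|<J_0$ and large $N$, the same holds by uniform continuity. Thus $\nu_N$ is a cycle.

If $0\le\eta<1/2$, Step~1 applies to the unit mass at $1$, by \eqref{eq:K1}.

\emph{Step 2. A cycle exists if $\eta>1/2$.}
Choose $\mu\in(\mu_*,L)$. No finite nonnegative combination $\sum m_jK_j^\mu$ is positive on $\T$. Otherwise its value at $1$ would force $\sum jm_j>0$, and $\mu$ would be admissible. Separate this convex cone from the open cone of positive functions in $C(\T)$. The Hahn--Banach and Riesz theorems give a probability measure $\nu$ with $\int K_j^\mu\rd\nu\le0$ for all $j$. Hence
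\[
\int K_j\rd\nu\le-\Bigl(\frac1\mu-\frac1L\Bigr)\int\Re(1-z^{-j})\rd\nu\le0,
\]
and the left side is negative unless $z^j=1$ on the support of $\nu$. If there is no such $j\ne0$, use Step~1. Otherwise these $j$ are the multiples of some $N\ge1$, and $N\ge2$ because $K_1(1)>0$. If $\nu(\{1\})=0$, then $\nu$ is a cycle.

Suppose $\nu(\{1\})>0$. For $N\mid j$, we have $\int K_j\rd\nu=\nu(\{1\})\kappa j(\eta-j/2)$. Thus $\eta\le N/2$, and $j=N$ is the only nonzero index at which the integral can vanish. Since $\int K_1\rd\nu<0<K_1(1)$, some atom $\omega\ne1$ has $K_1(\omega)<0$. If $H_L(\omega)$ is real, it is negative, and the unit mass at $\omega$ is a cycle. If it is not real, we use
\[
K_N(\omega e^{it})=-Nt\Im H_L(\omega)+O(t^2).
\]
Moving this atom slightly in the appropriate direction makes $\int K_N\rd\nu$ negative. For all large $|j|$, the integrals stay negative regardless of the move, because $K_j(1)\to-\infty$ and the $K_j$ have a common upper bound. The finitely many others stay negative by continuity. Step~1 now applies.
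\end{proof}

\begin{theorem}\label{thm:div}
Let the VLM be regular with $aL>\mu_*$ and $\eta\ne1/2$. There are a dimension $d$, a convex $L$-smooth $f$ on $\R^d$ with a minimizer $x^*$, an initial point, and constants $c>0$, $\lambda>1$ such that $f(x_n)-f(x^*)\ge c\lambda^{2n}$ for all $n$.
\end{theorem}

\begin{proof}
Take $\lambda$, $\nu$, and $C_j=C_j(\lambda)$ from Lemma~\ref{lem:spiral}. Regard $\mathcal H=L^2(\nu;\C)$ as a finite-dimensional real Hilbert space. Put $g_n(z)=(\lambda z)^n$, $x_0=0$, and $\varphi_n=C_0\lambda^{2n}/2$.

The sequence $x_n+(\sigma/\rho)(\lambda z)g_n$ satisfies the recurrence with characteristic polynomials $\rho_n$ and a right-hand side $o(\lambda^n)$. The companion matrices converge to one of spectral radius $1<\lambda$, so this sequence is $o(\lambda^n)$. Therefore $y_n=-H_L(\lambda z)g_n+o(\lambda^n)$, and $\ip{g_i}{y_j}=\lambda^{i+j}C_{j-i}+\lambda^io(\lambda^j)$. It follows that $\psi_i=(C_0/2+o(1))\lambda^{2i}$ and, as $\max\{i,j\}\to\infty$,
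\[
D_{ij}\ge\frac{C_0}2(\lambda^i-\lambda^j)^2-o\bigl(\lambda^{2\max\{i,j\}}\bigr).
\]
For $i\ne j$, the first term is at least a fixed positive multiple of $\lambda^{2\max\{i,j\}}$. Apply Lemma~\ref{lem:real}(a).
\end{proof}

\subsection{The exponent for weak damping}

\begin{theorem}\label{thm:exp}
Let the VLM be regular with $aL<\mu_*$ and $\kappa<4$. Then $n^{p'}W_n\to\infty$ for every $p'>2(\kappa-1)/3$.
\end{theorem}

\begin{proof}
Choose $b$ with $\max\{0,1-\alpha\}<b<1-\alpha/3$ and $2-2b<p'$. Take $\bar g,\bar x,F,\ell,\mathcal D,\Theta$ from Lemma~\ref{lem:self}, and put $x_0=g_0=0$ and $g_n=\bar g(n)$ for $n\ge1$. The norm of $t^\alpha\bar g(t)$ is proportional to $t^{\alpha+b-2}$, with exponent greater than $-1$, and its derivative is $O(t^{\alpha+b-3})$. Lemma~\ref{lem:green} and comparison of sums with integrals give
\[
\Delta y_n=\bar x'(n)+o(n^{b-1}),\qquad y_n=\bar x(n)+o(n^b).
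\]
Define $\varphi_n=-\sum_{l>n}\ip{g_l}{\Delta y_l}=(1+o(1))F(n)$, and replace the finitely many negative values by $0$. Then $i^{2-2b}\psi_i\to\ell(1)-F(1)>0$. We claim that, for large $i$,
\[
D_{ij}=\varphi_j+\psi_i-\ip{g_i}{y_j}\ge0\qquad\text{for all }j.
\]

If $j\le i/\Theta$, then $g_i$ is orthogonal to $g_0,\dots,g_j$ by (P3). It is therefore orthogonal to $y_j$, and the claim holds.

If $|l/i-1|\le2\varepsilon$, self-similarity gives
\[
D_{i,l}-D_{i,l-1}=\ip{g_l-g_i}{\Delta y_l}=(l-i)\,i^{2b-4}\bigl(\mathcal D''(1)+O(\varepsilon)+o(1)\bigr).
\]
For a small fixed $\varepsilon$, this has the sign of $l-i$ by (P1). Since $D_{ii}=0$, the claim holds for $|j/i-1|\le\varepsilon$. For the other $j\in[i/\Theta,\Theta i]$, it follows from (P1) and the uniform estimate $i^{2-2b}D_{ij}=\mathcal D(j/i)+o(1)$.

For $n>\Theta i$, Lemma~\ref{lem:green} and (P3) give, uniformly in $n$,
\[
\ip{g_i}{\Delta y_n}=-\kappa n^{-\alpha}i^{\alpha+2b-3}\bigl(\mathcal I+o(1)\bigr)+O(\theta^{n-\Theta i}i^{2b-4}).
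\]
The first term is negative, and the second has sum $O(i^{2b-4})$ over these $n$. Hence $\ip{g_i}{y_j}\le i^{2b-2}(\ell(\Theta)+o(1))$ for all $j>\Theta i$, and (P2) completes the proof of the claim.

Thus $D_{ij},\psi_i\ge0$ for all $j$ and all $i$ beyond some $i_0$. Enlarge the space by an orthogonal unit vector $e$. Add $Me$ to each of $g_1,\dots,g_{i_0}$, and keep the numbers $\varphi_n$. This does not change $D_{ij}$ or $\psi_i$ for $i>i_0$. For $1\le i\le i_0$ and $n>\Theta i_0$, Lemma~\ref{lem:green} gives
\[
\ip{g_i}{\Delta y_n}\le-\kappa n^{-\alpha}\Bigl(M^2\sum_{l=1}^{i_0}(l^\alpha-Cl^{\alpha-1})-C(i_0)\Bigr)+C(i_0,M)\theta^n .
\]
Choose $i_0$ and then $M$ so large that the expression in large parentheses is positive. Then $\ip{g_i}{y_j}$ is bounded above in $j$, so $\inf_jD_{ij}>-\infty$. This is also true for $i=0$, because $g_0=0$.

Lemma~\ref{lem:real}(b) gives a function on a Hilbert space with errors at least $(1+o(1))F(1)n^{2b-2}$. Its restriction to the span of the initial point and the first $n+1$ gradients has the same iterates up to index $n$. Rescaling the initial distance to $1$ gives $\liminf_nn^{2-2b}W_n>0$.
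\end{proof}

\section{Optimality within the class of regular VLMs}\label{sec:opt}

\subsection{The main theorem}

Since $t_n\sim an^2/2$, the sharp bound of Theorem~\ref{thm:const} has the leading term
\[
\frac1{2aL}\cdot\frac{L\|x_0-x^*\|^2}{n^2}.
\]
We call $1/(2aL)$ the \emph{sharp constant} of the method.

\begin{theorem}\label{thm:main}
Let $k\ge2$, and let a regular $k$-step VLM satisfy $aL\ne\mu_*$ and $\eta\ne1/2$. Exactly one of the following cases occurs.
\begin{itemize}
\item[(i)] $aL<\mu_*$ and $\kappa\ge4$. Then $W_n=\Theta(n^{-2})$, and the sharp estimate \eqref{eq:sharp} holds in the sense of Theorem~\ref{thm:const}.
\item[(ii)] $aL<\mu_*$ and $\kappa<4$. Then $W_n=n^{-2(\kappa-1)/3+o(1)}$.
\item[(iii)] $aL>\mu_*$. Then the error grows exponentially on some convex $L$-smooth function in finite dimension.
\end{itemize}
In case {\rm(i)}, the sharp constant exceeds $\kappa/4\ge1$. Every value greater than $1$ is attained by a two-step method. NAG-c with gradient step $1/L$ has sharp constant $2$.
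\end{theorem}

\begin{proof}
The three cases follow from Theorems~\ref{thm:rate}, \ref{thm:const}, \ref{thm:div}, and~\ref{thm:exp}. The number $\Pi(0)$ is the mean of $\Re\Pi$ over $\T$, so it is positive by \eqref{eq:pos}. Restoring $a$ in \eqref{eq:Pi}, we find
\[
0<\Pi(0)=\frac{B_0}{A_0\,aL}-\frac\kappa2 .
\]
Lemma~\ref{lem:WH} gives $B_0\le1\le A_0$. Hence $1/(2aL)>\kappa/4$.

Conversely, take $h_n=a(n+3)$, $\rho_n=(z-1)(z-\frac n{n+3})$, and $\sigma_n=(\widehat d+4)z-\widehat d$ with $\widehat d>2$. This method is regular with $\kappa=4$. By Proposition~\ref{prop:two}, $\mu_*=2/(\widehat d+2)$, which tends to $1/2$ as $\widehat d\downarrow2$. Thus every $aL\in(0,1/2)$ occurs in case (i). For NAG-c, $aL=1/4$ and $\mu_*=1/3$.
\end{proof}

The limiting value $1$ is the constant of OGM and of Drori's lower bound \cite{KF,D}. For stationary methods and the single lag $j=1$, the counterpart of $\kappa aL\le2$ is derived from a trace identity in~\cite{PT}.

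\subsection{The method proposed by Nozawa, Sato, and Matsuo}

With the step sizes $a(n+3)$ of their experiments, the method of \cite[Section~5.2]{NSM} is
\begin{equation}\label{eq:prop}
x_{n+2}-x_{n+1}=\Bigl(\frac n{n+3}\Bigr)^2(x_{n+1}-x_n)-a\Bigl(\frac{2n+3}{n+3}\Bigr)^2\nabla f(x_{n+1}).
\end{equation}
This is a heavy-ball method, so the lower bound $\Omega(n^{-(1+\sqrt5)/2}/\log n)$ of Ma and Zhang~\cite{MZ} already excludes the rate $O(1/n^2)$. In fact, it has no worst-case convergence rate.

\begin{proposition}
For all $a,L>0$, the error of \eqref{eq:prop} grows exponentially for some convex $L$-smooth function in finite dimension and some initial point $x_1$.
\end{proposition}

\begin{proof}
Define a new grid by $(n+3)^2\widetilde h_{n+1}=n^2\widetilde h_n+a(2n+3)^2$, so that $\widetilde h_1=a$. On this grid, the method is consistent of order $1$ and begins with an Euler step from $x_1$. The difference $r_n=\widetilde h_n-\frac{4a}7(n+1)$ satisfies $(n+3)^2r_{n+1}=n^2r_n-9a/7$, so $r_n=O(1/n)$ by induction. After relabeling $x_1$ as $x_0$, the method is regular with slope $4a/7$, $\rho=(z-1)^2$, and $\sigma=7z$. Thus $\eta=0$ and $\mu_*=0$, and Theorem~\ref{thm:div} applies.
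\end{proof}

\section{Conclusions and future work}

Away from two boundary cases, a regular VLM has the rate $O(1/n^2)$ exactly when $aL<\mu_*$ and $\kappa\ge4$. Its sharp constant is then that of the gradient flow at the time $t_n$. This turns the explanation of acceleration by growing step sizes into a quantitative theorem, and it shows that additional steps cannot improve the best constant.

We have not decided the cases $aL=\mu_*$ and $\eta=1/2$. Nor have we treated methods for which $q$ has roots on $\T$, or whose coefficients converge more slowly than (R3) requires. It would also be useful to know the best constant at the exceptional indices of Theorem~\ref{thm:const}.

\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lem:weights}
Let $\kappa\ge4$ and $\alpha=\kappa-1$. On $[0,1]$, define
\[
w(t)=\frac{\kappa t^2-2t^\kappa}{(\kappa-2)(2-t^2)},\qquad c(t)=\frac{2\kappa(1-w(t))+2tw'(t)}{2-t^2}.
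\]
Then $w\in C^3[0,1]$, $c\in C^2[0,1]$, and $c(0)=\kappa$. The functions $w/t^2$ and $w'/t$ lie between positive constants. Moreover, $\mathcal Q_1\ge0$, and $\mathcal R_t\le0$ for $0<t\le1$.
\end{lemma}

\begin{proof}
Put $G=(2-t^2)w$. Then $G'=2\kappa(t-t^{\kappa-1})/(\kappa-2)$ and $G''-\alpha G'/t=-2\kappa$. Both $w/t^2$ and $tw'/w=tG'/G+2t^2/(2-t^2)$ extend to positive continuous functions on $[0,1]$. The regularity and the value of $c(0)$ are immediate. It remains to treat the forms.

Let
\[
\mathsf Q=\begin{pmatrix}c&w'\\w'&w\end{pmatrix},\qquad \mathsf A=\begin{pmatrix}0&1\\0&-\alpha/t\end{pmatrix},\qquad \mathsf e=\begin{pmatrix}2-t^2\\-2t\end{pmatrix}.
\]
The matrices of $2\mathcal Q_t$ and $2\mathcal R_t$ are $\mathsf Q$ and $\mathsf R=\mathsf Q'+\mathsf A^{\top}\mathsf Q+\mathsf Q\mathsf A$. We have $\mathsf Q\mathsf e=(2\kappa(1-w),G')^\top$ and $\mathsf e'=\mathsf A\mathsf e-(0,2\kappa)^\top$. Therefore
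\[
\mathsf R\mathsf e=(\mathsf Q\mathsf e)'+\mathsf A^\top\mathsf Q\mathsf e+2\kappa\begin{pmatrix}w'\\w\end{pmatrix}=\begin{pmatrix}0\\G''-\alpha G'/t+2\kappa\end{pmatrix}=0 .
\]
Also $\mathsf Q\mathsf e=0$ at $t=1$, because $w(1)=1$ and $G'(1)=0$. The first entry of $\mathsf e$ is nonzero, so a symmetric matrix that annihilates $\mathsf e$ is semidefinite with the sign of its lower right entry. Thus $\mathcal Q_1\ge0$, and it suffices to prove $tw'/w\le2\alpha/3$.

Fix $t\in(0,1]$. For $r\ge2$, put $\chi(r)=rt^r/(r+2-2t^r)$. Then
\[
tw'/w=2+2\bigl(\chi(2)-\chi(\kappa-2)\bigr).
\]
With $s=1+2/r\in(1,2]$ and $u=-r\log t\ge0$, we have $1/\chi=1+s(e^u-1)$. Hence $1/\chi\ge e^u$ and $1/\chi\ge s(1+u)^2/2\ge2su$. Since $s$ decreases in $r$,
\[
-\chi'=\chi^2(1/\chi)'\le\chi^2\,\frac{sue^u}r\le\frac1{2r}\le\frac14 .
\]
Consequently $tw'/w\le2+(\kappa-4)/2\le2(\kappa-1)/3$.
\end{proof}

\begin{lemma}\label{lem:green}
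In the setting of Lemma~\ref{lem:normal}, let $g_0=0$ and $y_n=x_n-g_n/L$. Then
\[
\Delta y_n=-\sum_{j=1}^n\Bigl[\kappa\Bigl(\frac jn\Bigr)^\alpha\bigl(1+O(1/j)\bigr)+O(\theta^{n-j})\Bigr]g_j ,
\]
where the brackets are scalars independent of the sequence $(g_j)$.
\end{lemma}

\begin{proof}
By linearity, it suffices to take the scalar input that is $1$ at one index $j\ge1$ and $0$ elsewhere. Put $u_n=v_n+\frac{T-\kappa}{1-S}g_n$. Then $u_j=-\kappa$, and $u_n-v_n=O(\theta_0^{n-j})$ for $n\ge j$. For $n>j$, Lemma~\ref{lem:normal} gives
\[
(1+\alpha/n)u_n=u_{n-1}+O(\theta^{n-j}/n+V_n/n^2).
\]
Let $\pi_n=\prod_{l=j+1}^n(1+\alpha/l)=(n/j)^\alpha e^{O(1/j)}$ and $M_n=\max_{j\le l\le n}\pi_l|u_l|$. The recurrence \eqref{eq:vlm} gives $V_n=O(V_{n-1}+\Gamma_{n-1})=O(M_{n-1}/\pi_n+\theta^{n-j})$. Hence
\[
\pi_nu_n-\pi_{n-1}u_{n-1}=O\bigl(\pi_n\theta^{n-j}/n+M_{n-1}/n^2\bigr).
\]
Both $\sum_{n>j}\pi_n\theta^{n-j}/n$ and $\sum_{n>j}n^{-2}$ are $O(1/j)$. Gronwall's inequality gives $M_n=O(1)$, and then $\pi_nu_n=-\kappa+O(1/j)$. Finally, $\Delta y_n=u_n+O(\theta^{n-j})$.
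\end{proof}

The last lemma provides a self-similar solution of the second-order equation. It uses a spread of high frequencies, as do the examples for constant damping in \cite[Section~3]{PT}.

\begin{lemma}\label{lem:self}
Let $0<\alpha<3$ and $\max\{0,1-\alpha\}<b<1-\alpha/3$. Let $\tau_u\zeta=\zeta(\cdot+u)$ denote translation on $L^2(\R)$. There are $\Omega>0$, $\Theta>1$, smooth curves
\[
\bar g(t)=t^{b-2}\tau_{\Omega\log t}\,\bar g(1),\qquad \bar x(t)=t^b\tau_{\Omega\log t}\,\bar x(1)\qquad(t>0),
\]
and a function $F(t)=F(1)t^{2b-2}$ such that
\[
t^\alpha\bar x'(t)=-\kappa\int_0^ts^\alpha\bar g(s)\rd s,\qquad F'=\ip{\bar g}{\bar x'} .
\]
With $\ell(t)=\ip{\bar g(1)}{\bar x(t)}$ and $\mathcal D(t)=F(t)-F(1)-\ell(t)+\ell(1)$, they have the following properties.
\begin{itemize}
\item[(P1)] $\mathcal D''(1)=\ip{\bar g'(1)}{\bar x'(1)}>0$, and $\mathcal D>0$ on $[1/\Theta,\Theta]\setminus\{1\}$.
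\item[(P2)] $0<F(1)<\ell(1)-\max\{0,\ell(\Theta)\}$.
\item[(P3)] $\ip{\bar g(1)}{\bar g(t)}=0$ for $t\notin(1/\Theta,\Theta)$, and $\mathcal I:=\int_0^\infty t^\alpha\ip{\bar g(1)}{\bar g(t)}\rd t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\gamma=\alpha+b-1$, so that $0<\gamma<2-2b$. Fix a nonzero, nonnegative $\zeta\in C_c^\infty(-\frac12,\frac12)$. Set $\Theta=e^{1/\Omega}$ and
\[
\bar g(1)=-\frac{\Omega^2}\kappa\zeta'',\qquad \bar x(1)=(b+\Omega\partial)^{-1}(\gamma+\Omega\partial)^{-1}\Omega^2\zeta'',\qquad F(1)=\frac{\gamma\|\bar x'(1)\|^2}{\kappa(2-2b)},
\]
where $\partial$ is differentiation on $L^2(\R)$ and the inverses are Fourier multipliers. Then $(t^\alpha\bar x')'=-\kappa t^\alpha\bar g$, and $t^\alpha\bar x'\to0$ as $t\to0$. Since $\|\bar x'(t)\|=t^{b-1}\|\bar x'(1)\|$, we get $\kappa\ip{\bar g}{\bar x'}=-\gamma t^{2b-3}\|\bar x'(1)\|^2=\kappa F'$.

The Fourier multiplier taking $\zeta$ to $\bar x(1)$ has modulus at most $1$ and tends to $1$ almost everywhere as $\Omega\to\infty$. Hence $\bar x(1)\to\zeta$ in every Sobolev norm. Put $\mathcal K(u)=\ip{\zeta'}{\tau_u\zeta'}$. As functions of $u$ in $C^2[-1,1]$,
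\[
\kappa\Omega^{-2}\ell(e^{u/\Omega})\to\mathcal K(u),\qquad \kappa\Omega^{-2}F(e^{u/\Omega})\to\frac\gamma{2-2b}\mathcal K(0).
\]
We have $\mathcal K(u)<\mathcal K(0)$ for $u\ne0$, $\mathcal K''(0)<0$, and $\mathcal K(1)=0$. Also $\mathcal D(1)=0$ and $\mathcal D'(t)=\ip{\bar g(t)-\bar g(1)}{\bar x'(t)}$, so $\mathcal D'(1)=0$. This gives (P1) and (P2) for large $\Omega$.

Finally, $\mathcal C(u)=\ip\zeta{\tau_u\zeta}$ is nonnegative and supported in $(-1,1)$. The inner product $\ip{\bar g(1)}{\bar g(e^{u/\Omega})}$ is a positive multiple of $e^{(b-2)u/\Omega}\mathcal C^{(4)}(u)$. Thus $\mathcal I$ is a positive multiple of
\[
\int e^{\gamma u/\Omega}\mathcal C^{(4)}(u)\rd u=(\gamma/\Omega)^4\int e^{\gamma u/\Omega}\mathcal C(u)\rd u>0,
\]
which proves (P3).
\end{proof}

\end{document}
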